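# Optimal Exponents Near Capacity for Sender-Excited Key Agreement over Degraded Channels in General Position

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study key agreement in the sender-excited model of Chou, Tan and Draper, with one public message of unrestricted rate. For every channel we prove an inner bound on the rate–reliability–secrecy region that contains theirs. We then treat degraded channels whose main and degrading channels are positive and whose capacity-achieving outputs are in general position. This class is dense among degraded channels when $|\mathcal X|\ge|\mathcal Y|\ge|\mathcal Z|\ge2$. For it we determine the largest reliability exponent and the largest secrecy exponent at every key rate close enough to capacity. Both formulas contain a publicly disclosed auxiliary variable. Capacity does not need this variable, but the reliability exponent in general does.

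For uniform keys and small exponents $E,F$, we also determine the best rate to within $\min\{E,F\}$. The gap is $O((E+F)^{3/2})$ if the optimal input is unique and has full support. It vanishes for unexcited sources that satisfy a linear independence condition, provided $\min\{E,F\}$ exceeds a constant times $(E+F)^2$. The converse rests on a new tensorization lemma for a difference of Rényi-type informations.

## I. Introduction

Secret key agreement by public discussion goes back to Ahlswede and Csiszár [2] and Maurer [3]. Chou, Tan and Draper [1] introduced a model in which Alice excites a broadcast channel at random and observes one of its outputs. Their main theorem [1, Theorem 4] gives achievable triples $(R,E,F)$ of key rate, reliability exponent and secrecy exponent. They gave no converse for the exponents and expected their bound to be loose.

A converse faces a specific difficulty. Alice holds the pair $(S,X)$, which usually takes more values than Bob's output $Y$. The rows of the channel from $(S,X)$ to $Y$ are then linearly dependent, and a small change of measure can destroy Bob's advantage over Eve. We show that codes can exploit this effect. For degraded channels in general position, we find exactly how far each exponent can be pushed near capacity.

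### A. Related Work

The exponents of [1] extend those of Hayashi [4] and of Chou, Draper and Sayeed [5]. Bastani Parizi, Telatar and Merhav [6] found the exact secrecy exponents of the i.i.d. and constant-composition wiretap ensembles. Weinberger and Merhav [7] analyzed Slepian–Wolf codes with type-dependent rates. Li, Yao and Hayashi [8] proved a tight high-rate exponent for privacy amplification. These results concern particular ensembles or single stages of a protocol.

Sharp converses for whole protocols are known in other regimes. Hayashi, Tyagi and Watanabe [9] found the second-order key length with interaction. Cao [10] treated one-way keys from degraded sources at second order. Cheng, Hirche and Tomamichel [11] characterized the strong converse exponent of wiretap channels, above capacity.

We borrow several ideas. Change of measure is the classical route to sphere packing [12], and was applied to secrecy in [13]. Our decoder follows Csiszár [14]. Auxiliary variables built from a channel's null space appear in [15], [16]. Our interpolation identity is a continuous form of the Csiszár sum identity, akin to the area theorem [17]. Replacing posterior quantities by functions of the encoder's data is also a step in [10], where the estimate is different.

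### B. Main Contributions

Theorem 1 is an inner bound for all channels. Alice shapes the distribution of her types, discloses an auxiliary sequence, and pads her data with a type-dependent number of private bits before hashing.

Theorem 2 concerns the regular channels of Definition 2, near capacity. It gives each optimal exponent exactly, under the definitions of [1], and bounds their joint tradeoff for uniform keys. The binary on-off channel of [1] is regular. For that channel both exponents of [1] are suboptimal, and the auxiliary variable strictly increases the reliability exponent.

### C. Paper Organization

Section II describes the model, Section III states the results, and Section IV gives an example. Section V proves Theorem 1. Section VI proves the remaining results from a tensorization lemma, whose proof is in Section VII.

### D. Notation

Alphabets are finite and logarithms are natural. A channel $W$ has rows $W(a)$. It maps an input law $p$ to $pW$, and a function $f$ of the output to its conditional mean $Wf$. We write $|\cdot|$ for the Euclidean norm. The positive constants $c,C$, and those in $O(\cdot)$, depend only on the channel and may change from line to line.

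## II. Problem Setup

### A. The Protocol

A memoryless channel $p(x,y,z|s)$ is given. Alice draws a uniform $M$, which determines the input $S^n$, possibly at random. Alice, Bob and Eve observe $X^n$, $Y^n$ and $Z^n$. From $(M,X^n)$ Alice computes a public message $\Phi$ and a key $K\in\mathcal K$. Bob computes $K_{\rm B}$ from $(Y^n,\Phi)$. As in the definition of the region in [1], the rates of $M$ and $\Phi$ are finite but arbitrary.

Write $W_0(x|s)=p(x|s)$ and $A=(S,X)$, with alphabet $\mathcal A=\{(s,x):W_0(x|s)>0\}$. Let $W_1(y|a)$ and $W_2(z|a)$ be the channels from $A$ to Bob and Eve. An input law $p$ induces the law $pW_0$ on $\mathcal A$.

### B. Definitions

**Definition 1 (Achievability).** The triple $(R,E,F)$ is *achievable* if some sequence of protocols satisfies
$$H(K)\ge nR-o(n),\quad \Pr(K\ne K_{\rm B})\le e^{-nE+o(n)},\quad I(K;Z^n,\Phi)\le e^{-nF+o(n)}.$$
Let $E^*(R)$ be the supremum of $E$ over achievable triples with $F>0$. Define $F^*(R)$ symmetrically.

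Let $R_{\rm u}(E,F)$ be the supremum of achievable rates for *uniform keys*, meaning that the leakage is replaced by the larger index $\log|\mathcal K|-H(K|Z^n,\Phi)$ of [18].

Suppose that $W_2=W_1B$, where $W_1$ and $B$ have positive entries. A positive joint law has maximal correlation below one. Hence $\Upsilon(u)=H(u)-H(uB)$ is strongly concave on laws bounded away from zero. For $A\sim P$ put
$$J(P)=I(A;Y)-I(A;Z)=\Upsilon(PW_1)-\sum_aP(a)\Upsilon(W_1(a)).\tag{1}$$
The capacity is $C_{\rm SK}=\max_pJ(pW_0)$ [1, Corollary 3]. By strong concavity, all maximizers induce the same laws $q_1^*$ of $Y$ and $q_2^*$ of $Z$.

**Definition 2 (Regularity).** The channel is *regular* if $|\mathcal Y|,|\mathcal Z|\ge2$ and:

1. $W_2=W_1B$ with $W_1$ and $B$ positive.
2. (General position.) $q_1^*$ is not a convex combination of fewer than $|\mathcal Y|$ rows of $W_1$, and $q_2^*$ is not a convex combination of fewer than $|\mathcal Z|$ rows of $W_2$.

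By Carathéodory's theorem, the rows used in any representation of $q_j^*$ then span the output space.

## III. Error Exponent Theorems

### A. Basic Definitions

Let $T$ take values in a set $\mathcal T$ of size $|\mathcal A|+|\mathcal Z|$. For a law $P$ of $(T,A)$, write $P_t$ for the law of $A$ given $T=t$, and put
$$\delta=\delta(P)=D(P_{X|S}\|W_0|P_S).$$
Consider test channels $V_1(y|t,a)$ and $V_2(z|t,a)$, and put $D_j=D(V_j\|W_j|P)$. Under these channels, let $I_1=I(A;Y|T)$, $I_2=I(A;Z|T)$, and let $Q_{TZ}$ be the law of $(T,Z)$. Throughout, $m=\min\{E,F\}$.

A *profile* is a continuous function $\lambda(P)$ with minimum zero such that $\min_{P_{T|A}}\lambda(P)$ depends only on $P_S$. Given a profile, put
$$\pi=\lambda(P)+\delta(P),\qquad \pi_j=\pi+D_j.$$
Let $\Theta(Q_{TZ})$ be the least $\pi_2$ among all pairs $(P,V_2)$ that induce $Q_{TZ}$.

### B. The Inner Bound

**Theorem 1.** *Fix any channel, a profile, $R\ge0$ and $E,F>0$. Suppose that*
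$$R\le I_1-I_2+\pi_2-\Theta(Q_{TZ})-(E-\pi_1)-(F-\pi_2)\tag{2}$$
*for all $(P,V_1,V_2)$ with $\pi<m$, $\pi_1\le E$ and $\pi_2\le F$. Then $(R,E,F)$ is achievable with uniform keys.*

### C. The Optimal Exponents

Put $\Theta_0(Q)=\min_pD(Q\|pW_0W_2)$. For $\rho,\alpha\in[0,1]$ define
$$\Lambda(P,\rho,\alpha)=\min_{V_1}\Big[I_1+\frac{D_1}\rho\Big]+\min_{V_2}\Big[-I_2+\Big(1+\frac1\alpha\Big)D_2-\Theta_0(Q_Z)\Big].\tag{3}$$
A zero multiplier forces $V_j=W_j$. The first term is the conditional Augustin information of order $1/(1+\rho)$ [19]. Let
$$G(P;E,F)=\delta+\sup_{0<\rho,\alpha\le1}\Big[\Lambda(P,\rho,\alpha)-\frac{E-\delta}\rho-\frac{F-\delta}\alpha\Big],$$
$$\bar R(E,F)=\max_{P_S}\ \min_{P_{X|S}:\,\delta\le m}\ \max_{P_{T|A}}G(P;E,F).$$
Finally, let $\iota(a)=D(W_1(a)\|q_1^*)-D(W_2(a)\|q_2^*)$.

**Theorem 2.** *For every regular channel there are $\varepsilon_1,C_1>0$ with the following properties.*

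*(a) For $C_{\rm SK}-\varepsilon_1<R<C_{\rm SK}$,*
$$E^*(R)=\max_{P:\,\delta(P)=0}\ \max_{0\le\rho\le1}\rho\,[\Lambda(P,\rho,0)-R],\tag{4}$$
$$F^*(R)=\max_{P:\,\delta(P)=0}\ \max_{0\le\alpha\le1}\alpha\,[\Lambda(P,0,\alpha)-R].\tag{5}$$

*In the remaining parts, $E,F>0$ and $E+F<\varepsilon_1$.*

*(b) $0\le\bar R(E,F)-R_{\rm u}(E,F)\le\min\{E,F\}$.*

*(c) If the capacity-achieving input is unique and has full support, this difference is also at most $C_1(E+F)^{3/2}$.*

*(d) If $|\mathcal S|=1$ and $\iota$ is not a linear combination of the columns of $W_2$, then $R_{\rm u}(E,F)=\bar R(E,F)$ whenever $\min\{E,F\}\ge C_1(E+F)^2$.*

Part (a) does not require uniform keys. We do not close the gap in (b) and (c) when $|\mathcal S|>1$. We claim no converse at low rates or for non-degraded channels.

**Proposition 3.** *If $|\mathcal X|\ge|\mathcal Y|\ge|\mathcal Z|\ge2$, the regular channels form an open dense subset of the positive triples $(W_0,W_1,B)$.*

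### D. Connections to Previous Results

*Theorem 1 contains [1, Theorem 4].* Take a triple with $E,F>0$ from that theorem. Let $p$ be its input law and $\Delta_R=R_\Phi-R_M$ the difference of its auxiliary rates. For some $\rho,\alpha\in(0,1]$,
$$E\le\rho\Delta_R-\log\sum_y\Big[\sum_{s,x}p(s)p(x,y|s)^{\frac1{1+\rho}}\Big]^{1+\rho},$$
$$F\le-\alpha(R+\Delta_R)-\log\sum_{s,x,z}p(s,x,z)\Big[\frac{p(x,z|s)}{p(z)}\Big]^\alpha.$$
Delete unused inputs, use a one-letter $\mathcal T$, and take $\lambda=D(P_S\|p)$. (The proof of Theorem 1 allows any finite $\mathcal T$.) Then $\Theta(Q_Z)=D(Q_Z\|p_Z)$, and the Gibbs variational inequality gives
$$E-\pi_1\le\rho\,[\Delta_R-H(A|Y)-\langle P_S,\log p\rangle],$$
$$F-\pi_2\le\alpha\,[-R-\Delta_R+H(A|Z)+\langle P_S,\log p\rangle+\pi_2-\Theta].$$
The left sides are nonnegative, so $\rho$ and $\alpha$ may be replaced by one. Adding gives (2). This comparison concerns the union over auxiliary rates, since our scheme may use larger ones.

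*The variable $T$ is needed.* With constant $T$, (4) is the constant-composition random coding exponent of $W_1$ at rate $R+I(A;Z)$, optimized over the input. This is the exponent that type-dependent Slepian–Wolf coding [7] supplies.

**Proposition 4.** *Consider a regular channel with $\mathcal Y=\{0,1\}$ whose capacity-achieving input is unique and has full support. Put $w_a=W_1(1|a)$ and*
$$c_a=w_a(1-w_a)\log\frac{w_a\,q_1^*(0)}{(1-w_a)\,q_1^*(1)}.$$
*If the points $(w_a,c_a)$ are not collinear, then restricting (4) to constant $T$ strictly lowers it for all $R<C_{\rm SK}$ close to $C_{\rm SK}$.*

## IV. Numerical Example

Take the on-off channel of [1]:
$$X=HS\oplus N_1,\qquad Y=HS\oplus N_2,\qquad Z=\tilde HHS\oplus N_3.$$
Here $H,\tilde H,N_1,N_2,N_3$ are independent Bernoulli variables with parameters $0.5,0.8,0.1,0.1,0.2$. Then $w_a\in\{0.1,0.18,0.82\}$ and $W_2(1|a)=0.14+0.6w_a$.

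Maximizing (1) gives $p^*(1)\approx0.767$, which differs from the value reported in [1]. It also gives $q_1^*(1)\approx0.407$ and $C_{\rm SK}\approx0.156$ nats. The channel is therefore regular. By Theorem 2 and expansion (13) below, as $R\uparrow C_{\rm SK}$,
$$E^*(R)\sim\frac{(C_{\rm SK}-R)^2}{2\sigma_1^2},\qquad F^*(R)\sim\frac{(C_{\rm SK}-R)^2}{2\sigma_2^2},$$
with $\sigma_1^2\approx0.346$ and $\sigma_2^2\approx0.152$.

Expanding the two bounds of [1] quoted above gives the same forms with the variances of $\log[p(X,Y|S)/p(Y)]$ and $\log[p(X,Z|S)/p(Z)]$. These are about $0.482$ and $0.278$. In the limit, the optimal exponents exceed those bounds by factors of about $1.39$ and $1.83$.

The values of $c_a$ are about $-0.164$, $-0.168$ and $0.280$. Proposition 4 thus shows that $T$ gives a further strict gain in reliability, which is of higher order in $C_{\rm SK}-R$.

## V. Proof of the Inner Bound

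### A. Coding Scheme

Alice draws the type of $S^n$ with probability proportional to $\exp(-n\min_{P_{T|A}}\lambda)$. After seeing $X^n$, she draws a joint type $P$ extending the type of $A^n$, with probability proportional to $e^{-n\lambda(P)}$. The sequences $S^n$ and $T^n$ are uniform given these types. A uniform $M$ of $O(n)$ bits realizes all these probabilities within constant factors.

By uniform continuity, the type $(P,V_j)$ has probability $e^{-n\pi_j+o(n)}$. Round the minimizer in $\Theta$ to a conditional type given $(t^n,z^n)$, keeping its zeros. This bounds $\Pr(t^n,z^n)$ from below and gives, uniformly over sequences of type $(P,V_2)$,
$$-\tfrac1n\log\Pr(a^n|t^n,z^n)\ge H(A|T,Z)+\pi_2-\Theta(Q_{TZ})-o(1).\tag{6}$$

If $\pi<E$, put
$$b(P)=\max_{V_1:\,\pi_1\le E}[H(A|T,Y)+E-\pi_1].$$
Otherwise put $b(P)=-R-F$. Let $R_0=\log|\mathcal A|+E$.

Alice draws a uniform pad $M'$ with $e^{n(R_0-b(P))+o(n)}$ values. She applies two independent random binnings to $(T^n,A^n,M')$. One has rate $R$ and gives $K$. The other has rate $R_0$ and gives $\Phi'$. She sends $\Phi=(T^n,\Phi')$.

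### B. Reliability

Among the pairs $(a^n,m')$ in the announced bin that have $\pi<E$, Bob minimizes the empirical score $H(A|T,Y)-b(P)$. Over all bins, at most $e^{n(R_0+u)+o(n)}$ such pairs have score at most $u$.

If the true type has $\pi_1<E$, its score is at most $\pi_1-E$. It therefore contributes at most $e^{-n\pi_1}e^{n(\pi_1-E)+o(n)}$ to the mean error probability. The other types have total probability at most $e^{-nE+o(n)}$.

### C. Secrecy

Let $N$ be the number of values of $(K,\Phi')$. The leakage index is at most $\log N-H(K,\Phi'|T^n,Z^n)$. By Jensen's inequality, its mean over the binnings is at most
$$\mathbb E\log\big(1+N\Pr(A^n,M'|T^n,Z^n)\big).$$
The logarithm is $O(n)$, so types with $\pi_2\ge F$ contribute at most $e^{-nF+o(n)}$.

For every other type, (6) bounds the second summand by $e^{-n(F-\pi_2)+o(n)}$. This follows from (2) when $\pi<E$, and from $\Theta\le\pi_2$ when $\pi\ge E$. The mean leakage is thus at most $e^{-nF+o(n)}$. Markov's inequality gives binnings that meet both bounds. ∎

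## VI. Proofs of the Remaining Results

Except in Proposition 3, the channel is regular. Put $\Delta=\sqrt{E+F}$. We first fix a small constant $\theta$, and then take $\Delta$ small.

The minimizers in (3) have $D_1=O(\rho)$ and $D_2=O(\alpha)$. Hence $\Lambda$ is continuous up to $\rho=\alpha=0$. It is nonincreasing in both multipliers. Restricting them to $[\rho_0,1]$ changes $G$ by an amount that vanishes uniformly as $\rho_0\to0$. So $G$ is continuous on $\{\delta\le m\}$.

### A. Single-Letter Preliminaries

Let $\mathcal V$ be the set of pairs of laws $\zeta=(\zeta_1,\zeta_2)$ on $\mathcal Y$ and $\mathcal Z$ such that $\zeta_1\ge\frac12\min W_1$ and $|\zeta_2-\zeta_1B|\le\varepsilon_0$. Here $\varepsilon_0$ is a small constant. Let $\Xi$ be a large fixed ball of zero-sum functions on $\mathcal Z$, and put
$$k(\xi)=\max_s\log\sum_zp(z|s)e^{\xi(z)}.$$

Fix $\rho,\alpha\in(0,\theta]$ and $\xi\in\Xi$. Put $\theta_1=-\rho/(1+\rho)$, $\theta_2=\alpha$, $\xi_1=0$ and $\xi_2=\xi$. Define
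$$L_j(a,\zeta)=\frac1{\theta_j}\log\sum_oW_j(o|a)\Big[\frac{W_j(o|a)e^{\xi_j(o)}}{\zeta_j(o)}\Big]^{\theta_j}.$$
Let $\hat W_j(a,\zeta)$ be the law proportional to the summand, and write $\hat W=(\hat W_1,\hat W_2)$. For every law $V$,
$$\Big\langle V,\log\frac{W_j(a)e^{\xi_j}}{\zeta_j}\Big\rangle-\frac{D(V\|W_j(a))}{\theta_j}=L_j(a,\zeta)-\frac{D(V\|\hat W_j(a,\zeta))}{\theta_j}.\tag{7}$$

The law $\hat W_j(a,\zeta)$ is within $C|\theta_j|$ of $W_j(a)$ and is $C|\theta_j|$-Lipschitz in $\zeta$. For a law $p$ on $\mathcal A$, the map $\zeta\mapsto\sum_ap(a)\hat W(a,\zeta)$ therefore has a unique fixed point $\zeta(p)\in\mathcal V$. It is Lipschitz in $p$ and within $O(\theta)$ of $(pW_1,pW_2)$.

The function $L_j$ is convex in $\zeta_j$, with gradient $-\hat W_j/\zeta_j$ and bounded Hessian. So $\zeta(p)$ minimizes $\langle p,L_j(\cdot,\zeta)\rangle$. Calling the minimum $\Gamma_j(p)$, we have
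$$0\le\langle p,L_j(\cdot,\zeta)\rangle-\Gamma_j(p)\le C|\zeta-\zeta(p)|^2.\tag{8}$$

Let $g_\xi=\Gamma_1-\Gamma_2$, and let $\hat g_\xi$ be its upper concave envelope. The homogeneous extension of $g_\xi$ has bounded gradient. Using the same kernel $P_{T|A}$ at two nearby laws shows that $\hat g_\xi$ is Lipschitz. Hence at any $P_A$ there is a linear $\ell\ge g_\xi$ with $\ell(P_A)=\hat g_\xi(P_A)$. Put
$$\kappa=\ell-g_\xi\ge0,\qquad q=(q_1,q_2)=(P_AW_1,P_AW_2),\tag{9}$$
$$\sigma_j^2(P)=\sum_aP_A(a)\operatorname{Var}_{W_j(a)}\log\frac{W_j(a)}{q_j}.\tag{10}$$
By general position, $\sigma_1$ and $\sigma_2$ are bounded below when $q$ is near $q^*$.

**Lemma 5.** *(i) For every law $p$ on $\mathcal A$,*
$$|\zeta(p)-q|^2\le C(\kappa(p)+\theta).\tag{11}$$

*(ii) We have*
$$\max_{P_{T|A}}\Lambda(P,\rho,\alpha)=\min_{\xi\in\Xi}[\hat g_\xi(P_A)+k(\xi)].\tag{12}$$
*The minimizer $\xi(\rho,\alpha)$ is unique and continuous. For this $\xi$, some maximizer has $\kappa(P_t)=0$ whenever $P(t)>0$.*

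*(iii) With $\beta=\rho+\alpha$, and mutual informations taken under the true channels,*
$$\Lambda=J(P_A)-[I(T;Y)-I(T;Z)]-\frac{\rho\sigma_1^2+\alpha\sigma_2^2}2+O\big(\beta\sqrt{I(T;Y)}+\beta^2+\delta\big).\tag{13}$$

*Proof.* (i) Up to $O(\theta)$, $g_\xi(p)$ equals $\Upsilon(pW_1)$ plus a linear function. Hence $\kappa(P_A)=O(\theta)$, and strong concavity gives
$$0\le\kappa\big(\tfrac{p+P_A}2\big)\le\tfrac12\kappa(p)-c|pW_1-q_1|^2+C\theta.$$

(ii) We have $\Theta_0(Q)=\max_\xi[\langle Q,\xi\rangle-k(\xi)]$ for positive $Q$. The maximum is attained at $\xi=\log(Q/r)$, where $r$ is the minimizing output law. For the minimizing $V_2$ in (3), $Q_Z$ is bounded below, so this $\xi$ lies in $\Xi$ after centering. By (7) and the fixed-point property,
$$\Lambda=\min_{\xi\in\Xi}\Big[\sum_tP(t)g_\xi(P_t)+k(\xi)\Big].$$
The bracket is linear in the distribution of the posterior $P_T$. It is strongly convex in $\xi$, because $k$ is strongly convex on $\Xi$ and $L_2$ has Hessian $O(\alpha)$ in $\xi$. The minimax theorem gives (12), and strong convexity gives uniqueness and continuity.

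At a saddle point, the posteriors lie in $\{\kappa=0\}$. Carathéodory's theorem reduces their number to $|\mathcal A|+|\mathcal Z|$ while preserving their mean and the mean of $\nabla_\xi g_\xi$. This preserves the saddle point.

(iii) Since $0\le\Theta_0(Q_Z)\le\delta+D_2$, Eve's term lies, up to $\delta$, between its values for $\xi=0$ at $\alpha$ and at $\alpha/(1-\alpha)$. For $\xi=0$, (8) and Taylor's theorem give
$$\Gamma_j(p)=I(p,W_j)+\tfrac12\theta_j\sigma_j^2(p)+O(\theta_j^2).$$
Average over $p=P_t$. Replacing $P_tW_j$ by $q_j$ in the variances costs $O(\beta\sqrt{I(T;Y)})$, by Pinsker's inequality. ∎

Strong concavity also gives $I(T;Y)-I(T;Z)\ge cI(T;Y)$. For $q$ near $q^*$, (13) and monotonicity therefore yield
$$\max_{P_{T|A}}G=J(P_A)-\sigma_1\sqrt{2(E-\delta)}-\sigma_2\sqrt{2(F-\delta)}+O(\Delta^2).\tag{14}$$
Any choice within $O(\Delta^2)$ of this maximum has $\rho,\alpha=O(\Delta)$ and $I(T;Y)=O(\Delta^2)$.

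### B. The Tensorization Lemma

Fix $P_A$ with $q$ near $q^*$. Let $B^*$ be the reverse channel of the joint law $q_1(y)B(z|y)$. For $\zeta\in\mathcal V$ there are unique centered functions $f_1,f_2$ such that
$$\Pi_\zeta(y,z)=q_1(y)B(z|y)[1+f_1(y)+f_2(z)]$$
has marginals $\zeta_1$ and $\zeta_2$. Indeed, eliminating $f_2$ gives
$$(\mathrm{Id}-BB^*)f_1=w(\zeta):=\zeta_1/q_1-B(\zeta_2/q_2),\tag{15}$$
and $BB^*$ is a strict contraction on centered functions. The map $\zeta\mapsto\Pi_\zeta$ is affine. It gives $\zeta_1(y)B(z|y)$ when $\zeta_2=\zeta_1B$. For small $\varepsilon_0$, therefore, $\Pi_\zeta\ge c$ on $\mathcal V$.

Let $\omega=(A^n,K,\Phi)$ have any law with finite support. Let $V^k(\omega)\in\mathcal V$ be given for $k=1,\dots,n$. Given $\omega$, draw the pairs $(Y_k,Z_k)\sim\Pi_{V^k(\omega)}$ independently. Put
$$D_j(\omega)=\frac1n\sum_kD(V^k_j(\omega)\|W_j(A_k)).$$

Independently, draw a uniform index $i$ and uniform variables $U_1,\dots,U_n\in[0,1]$. For $0\le a\le b\le1$, let the observation $\mathcal O_{a,b}$ consist of $i$, $\Phi$ and, for each $k\ne i$,
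$$U_k,\qquad Y_k\text{ if }U_k<b,\qquad Z_k\text{ if }U_k>a.$$
Put $\zeta_{\mathcal O}=\mathbb E[V^i|\mathcal O]$. By affinity, $(Y_i,Z_i)$ has law $\Pi_{\zeta_{\mathcal O}}$ given $\mathcal O$.

Let $\Psi(a,b)$ be $1/n$ times the entropy, given $(\Phi,U^n)$, of the outputs that this rule reveals at all $n$ coordinates. It is multilinear in the probabilities of the three states of each coordinate. Differentiating gives
$$\partial_b\Psi=H(Y_i|Z_i,\mathcal O_{a,b}),\qquad\partial_a\Psi=-H(Z_i|Y_i,\mathcal O_{a,b}).\tag{16}$$

For a constant $\eta>0$, put $b(t)=t+\eta t(1-t)$. Define the *mean prediction* $\bar\zeta^i(\omega)$ as the average of $\mathbb E[\zeta_{\mathcal O_{a,b}}|\omega,i]$ over the region $\frac14\le a\le\frac34$, $a\le b\le b(a)$.

**Lemma 6 (Tensorization).** *There is $\eta>0$ such that the following holds for all small $\theta$ and all $q$ near $q^*$. For all $\rho,\alpha\in(0,\theta]$, all $\xi\in\Xi$, and every system as above,*
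$$\frac{I(K;Y^n|\Phi)-I(K;Z^n|\Phi)}n+\mathbb E\Big[\frac{D_1}\rho+\Big(1+\frac1\alpha\Big)D_2-\xi(Z_i)\Big]\le\mathbb E\,\ell(A_i)+Cr,\tag{17}$$
*where $r=\mathbb E|V^i-\hat W(A_i,\bar\zeta^i)|^2/\min\{\rho,\alpha\}$.*

Thus the single-letter bound holds at every blocklength once the test channels are matched to their own mean predictions.

### C. Proof of the Converse in Theorem 2

We show that $R_{\rm u}\le\bar R$, and that every achievable triple with small $E,F>0$ satisfies
$$R\le\max_{P:\,\delta(P)=0}G(P;E,F).\tag{18}$$
Both bounds are at least $C_{\rm SK}-C\Delta$ by (14). So fix a sequence of protocols and a number $R'$ with $C_{\rm SK}-C\Delta\le R'<R$.

*Step 1: Change of measure.* Let $\nu$ be uniform on $\mathcal K$ for uniform keys, and the law of $K$ otherwise. For uniform keys, the event $\{\nu(K)\le e^{-nR'}\}$ is certain for large $n$. In general its probability is bounded below, since $K$ takes $e^{O(n)}$ values. Intersect it with the most likely type class of $S^n$ to get an event of probability $e^{-o(n)}$. Along a subsequence, these types converge to some $p$.

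Fix $P_A$ with $S$-marginal $p$ and $\delta<m$. For nonuniform keys, take only $P_A=pW_0$. Define a new law of $\omega$ by conditioning on the above event and replacing $W_0$ by $P_{X|S}$. Under it, the type of $A^n$ tends to $P_A$ in probability.

Fix $0<e<E-\delta$ and $0<f<F-\delta$. Generate outputs as in Section VI-B, with $D_1(\omega)\le e$ and $D_2(\omega)\le f$ for every $\omega$. We claim that under the new law, for every $\xi\in\Xi$,
$$R'\le\delta+\frac{I(K;Y^n|\Phi)-I(K;Z^n|\Phi)}n+\mathbb E[D_2-\xi(Z_i)]+k(\xi)+o(1).\tag{19}$$

Write $\mathsf P$ for the original law and $\mathsf Q$ for the new one. By Chebyshev's inequality, the log-likelihood ratio of $(\omega,Y^n)$ is at most $n(\delta+e)+o(n)$ with $\mathsf Q$-probability tending to one. Bob's error therefore vanishes under $\mathsf Q$, and $H(K|Y^n,\Phi)=o(n)$ by Fano's inequality.

Put $L=\mathsf P(K|Z^n,\Phi)/\nu(K)$. The leakage equals $\mathbb E_{\mathsf P}\log L$, and
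$$\mathbb E_{\mathsf P}\log L\ge\mathbb E_{\mathsf P}[\log L-1+1/L]\ge c\,\mathsf P(L>2).$$
The same likelihood-ratio argument now gives $\mathsf Q(L>2)\to0$. Hence
$$\begin{aligned}nR'-o(n)&\le-\mathbb E_{\mathsf Q}\log\mathsf P(K|Z^n,\Phi)\\&=H(K|Z^n,\Phi)+D(\mathsf Q_{KZ^n\Phi}\|\mathsf P_{KZ^n\Phi})-D(\mathsf Q_{Z^n\Phi}\|\mathsf P_{Z^n\Phi}).\end{aligned}$$
The first divergence is at most $n(\delta+\mathbb ED_2)+o(n)$. The second is at least $n[\mathbb E\xi(Z_i)-k(\xi)]$, because $\mathbb E_{\mathsf P}\exp\sum_k\xi(Z_k)\le e^{nk(\xi)}$. This proves (19). The proof also applies after conditioning $\mathsf Q$ on a set of $\omega$ whose probability is bounded below.

With the true channels and $\xi=0$, degradedness bounds the information difference in (19) by $J(pW_0)+o(1)$. Thus $J(pW_0)\ge R'$, and so $q$ is near $q^*$.

*Step 2: Self-consistent test channels.* To each $\omega$ assign points $\zeta^k(\omega)\in\mathcal V$ and multipliers $\rho(\omega),\alpha(\omega)\in[\theta_-,\theta]$. Set $V^k(\omega)=\hat W(A_k,\zeta^k(\omega))$, using these multipliers and $\xi(\rho,\alpha)$ from Lemma 5. Consider the update
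$$\zeta^k\mapsto\bar\zeta^k,\qquad\rho\mapsto\rho+e-D_1(\omega),\qquad\alpha\mapsto\alpha+f-D_2(\omega),$$
with the multipliers clipped to $[\theta_-,\theta]$. This is a continuous self-map of a compact convex set in finite dimension. By Brouwer's theorem it has a fixed point.

Since $D_1=O(\rho^2)$ and $D_2=O(\alpha^2)$, a small $\theta_-$ depending only on $e,f$ rules out the lower endpoint. For every $\omega$ we then have $D_1\le e$ and $D_2\le f$. Both are equalities unless a multiplier equals $\theta$.

*Step 3: Freezing the multipliers.* Partition $[\theta_-,\theta]^2$ into a fixed number of small cells, and let $N(\omega)$ be the cell that contains the multipliers. Apply (16) with and without conditioning on $N$. This shows that
$$\iint_{a\le b}\big[I(N;Y_i|Z_i,\mathcal O_{a,b})+I(N;Z_i|Y_i,\mathcal O_{a,b})\big]\,da\,db\le\frac{2H(N)}n.$$
A joint law bounded below is a Lipschitz function of its two conditional laws. By Pinsker's inequality, conditioning on $N$ therefore changes $\bar\zeta^i$ by $o(1)$ in mean square.

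Condition on the most likely cell, which is constant along a subsequence. Fix $(\rho,\alpha)$ in it and take $\xi=\xi(\rho,\alpha)$. In Lemma 6, $r$ tends to zero when $n\to\infty$ and then the mesh tends to zero. Also $\mathbb E\ell(A_i)\to\hat g_\xi(P_A)$. Combining (12), (17) and (19) gives
$$R'\le\delta+\max_{P_{T|A}}\Lambda(P,\rho,\alpha)-\frac{\mathbb ED_1}\rho-\frac{\mathbb ED_2}\alpha+o(1).$$

If the cell touched the upper boundary, (13) would give $R'\le C_{\rm SK}-c\theta+O(\Delta)$, which is false for small $\Delta$. Hence $D_1=e$ and $D_2=f$ on the cell. Letting $e\uparrow E-\delta$ and $f\uparrow F-\delta$ gives $R'\le\max_{P_{T|A}}G$. Continuity extends this to $\delta=m$. Both bounds follow as $R'\uparrow R$. ∎

### D. Proof of Achievability in Theorem 2

We construct a profile with two parts. The first selects near-optimal types. The second adds *decoy* types, which make Eve's atypical observations more likely and so lower $\Theta$.

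*Step 1: The first-order value.* This step is needed only in (c) and (d). Let $p^*$ be the optimal input and $P^*=p^*W_0$. Since $p^*$ is a unique interior maximizer, (1) shows that $p\mapsto pW_0W_1$ is injective. So $J(pW_0)$ is strongly concave.

For $p$ near $p^*$, the minimum of $J$ over $P_{X|S}$ with $\delta\le d$ is $J(pW_0)-\sigma_0(p)\sqrt{2d}+O(d)$. Here $\sigma_0^2(p)$ is the mean conditional variance, given $S$, of the gradient of $J$. By (14), the inner min-max in $\bar R$ equals $J(pW_0)-\psi_p+O(\Delta^2)$, where
$$\psi_p=\max_{0\le d\le m}\big[\sigma_0\sqrt{2d}+\sigma_1\sqrt{2(E-d)}+\sigma_2\sqrt{2(F-d)}\big].$$
The function $\psi_p$ is $O(\Delta)$-Lipschitz in $p$. Any maximizing input is therefore $p^*+O(\Delta)$, and
$$\bar R=C_{\rm SK}-\psi_{p^*}+O(\Delta^2).\tag{20}$$

*Step 2: The profile.* Let $p^\circ$ attain $\bar R$. Fix a small constant $r_0$ and let $0<\varepsilon<\Delta^2$. Let $\mathcal G$ be the compact set of $P$ such that

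- $P_S=p^\circ$, $\delta\le m$ and $G\ge\bar R-\varepsilon$;
- $I(T;Y)\le C\Delta^2$;
- $|P_tW_2-q_2^*|\le r_0/2$ whenever $P(t)>0$.

Since $J(p^\circ W_0)\ge\bar R$, the outputs involved are near $q^*$. By Lemma 5 and (14), every $P_A$ with $P_S=p^\circ$ and $\delta\le m$ extends to a member of $\mathcal G$. For large $L$, put
$$\lambda_0(P)=L|P_S-p^\circ|+L\Big[\operatorname{dist}(P,\mathcal G)-\min_{P':\,P'_A=P_A}\operatorname{dist}(P',\mathcal G)\Big].$$
As $L\to\infty$, the set $\{\lambda_0+\delta\le m\}$ shrinks to $\mathcal G$.

We use the profile $\lambda=\min\{\lambda_0,\lambda_1\}$, where $\lambda_1$ depends on the part being proved:

- In (b), $\lambda_1=\tau=m$.
- In (c), $\tau=C_3\Delta^3$ and $\lambda_1=\tau+L(I(T;A)-C_2\Delta^2)^++L(|P_S-p^*|-C_2\Delta)^+$.
- In (d), $\tau=0$ and $\lambda_1=L(I(T;A)-C_2\Delta^2)^++L(\operatorname{dist}(P_A,\mathcal D)-C_2\Delta^2)^+$.

Here $\mathcal D$ is the set of laws $P_A$ for which $P_A/P^*$ lies in the column span of $W_2$. The constant $C_2$ is chosen large, and then $C_3$. We verify (2) for $R=\bar R-\tau-C\varepsilon$.

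*Step 3: Types with $\lambda_0+\delta<m$.* For large $L$, such a type has $G\ge\bar R-2\varepsilon$ and $I(T;Y)=O(\Delta^2)$. Its letters with $|P_tW_2-q_2^*|>r_0$ have total probability at most $\varepsilon$. Choose $\rho,\alpha=O(\Delta)$ that attain $G$ within $\varepsilon$.

Fix $V_2$ with $D_2\le F$. Call $t$ *far* if $|Q_{Z|t}-q_2^*|>2r_0$, and let $\mu$ be the probability of the far letters. We claim that
$$\Theta(Q_{TZ})\le\tau+\Theta_0(Q_Z)+C\mu.\tag{21}$$

Put $v_t=q_2^*$ for far $t$, and $v_t=Q_{Z|t}$ otherwise. Let $\bar v=\sum_tP(t)v_t$. Let $p'$ attain $\Theta_0(Q_Z)$, and let $\mathsf R$ be the law of $(A,Z)$ that it induces. Its $Z$-marginal is near $q_2^*$. By general position and compactness, the map $f\mapsto\mathbb E_{\mathsf R}[f(A)|Z]$ has a linear right inverse $\mathsf M$ of bounded norm. Extend $\mathsf R$ to a Markov chain $T-A-Z$ by
$$\mathsf R(t|a)=P(t)\big[1+\mathsf M(v_t/\bar v-1)(a)\big].$$
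This is a kernel for small $r_0$, and $\mathsf R(t|z)=P(t)v_t(z)/\bar v(z)$.

The law $Q'(t,a,z)=Q_{TZ}(t,z)\mathsf R(a|t,z)$ induces $Q_{TZ}$. Its value of $\delta+D_2$ is at most
$$D(Q'\|\mathsf R)=D(Q_{TZ}\|\mathsf R_{TZ})\le\Theta_0(Q_Z)+\sum_tP(t)D(Q_{Z|t}\|v_t)\le\Theta_0(Q_Z)+C\mu.$$

It remains to check that $\lambda_1(Q')=\tau$ in (c) and (d). There $\sum_tP(t)|Q_{Z|t}-q_2^*|^2=O(\Delta^2)$. Hence $\mu=O(\Delta^2)$, and we may take $p'=p^*+O(\Delta)$. It follows that
$$Q'_{A|t}=P^*+O(\Delta+|Q_{Z|t}-q_2^*|).$$
So $Q'_S=p^*+O(\Delta)$ and $I(T;A)=O(\Delta^2)$ under $Q'$. In (d), $Q'_A$ is also within $O(\mu)$ of $\sum_zQ_Z(z)\mathsf R(\cdot|z)\in\mathcal D$. This proves (21).

Now reset $V_2$ to $W_2$ at the far letters with $|P_tW_2-q_2^*|\le r_0$. These have probability $\mu'\ge\mu-\varepsilon$. The reset lowers $D_2$ by at least $c\mu'$ and changes $I_2$ and $\Theta_0$ by $O(\mu')$. So Eve's bracket in (3) exceeds its minimum by at least $(c/\alpha-C)\mu'$. This absorbs the term $C\mu$ in (21), up to $C\varepsilon$.

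Since $\rho,\alpha\le1$ and $\pi\ge\delta$, the right side of (2) is at least
$$\pi+\Lambda-\frac{E-\pi}\rho-\frac{F-\pi}\alpha-\tau-C\varepsilon\ \ge\ \bar R-\tau-C\varepsilon.$$

*Step 4: The other types with $\pi<m$.* There are none in (b). In (c) and (d), for large $L$, they satisfy $\pi\ge\delta+\tau$, $I(T;A)=O(\Delta^2)$ and $P_A=P^*+O(\Delta)$. By $\Theta\le\pi_2$ and (13), the right side of (2) is at least
$$J(P_A)-\sigma_1\sqrt{2(E-\pi)}-\sigma_2\sqrt{2(F-\pi)}-O(\Delta^2),\tag{22}$$
with the $\sigma_j$ evaluated at $P^*$. Also
$$J(P_A)=C_{\rm SK}+\langle P_A-P^*,\iota\rangle+O(\Delta^2).$$

In (c), optimality of $p^*$ makes $\mathbb E[\iota|S]$ constant. The linear term is therefore at least $-\sigma_0\sqrt{2\delta}-O(\Delta^2)$. By (20), (22) is at least $\bar R+c\tau/\Delta-O(\Delta^2)$. This exceeds $\bar R$ for large $C_3$.

In (d), $P_A$ is within $O(\Delta^2)$ of $\mathcal D$. Only the projection of $\iota$ on the column span then contributes. So $\sigma_0$ may be replaced by a fixed $\sigma_0'\in(0,\sigma_0)$. With $\sigma'_0$ in $\psi_{p^*}$, the maximizing $d$ is at least $cm$, so the replacement lowers $\psi_{p^*}$ by at least $c\sqrt m$. Hence (22) exceeds $\bar R$ when $m\ge C_1\Delta^4$.

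Theorem 1 and $\varepsilon\downarrow0$ now give (b), (c) and (d).

*Step 5: Part (a).* Let $\bar E$ be the right side of (4). It is positive and tends to zero as $R\uparrow C_{\rm SK}$.

If $0<E<\bar E$, then some input, kernel $P_{T|A}$ and $\rho$ satisfy $\Lambda(P,\rho,0)-E/\rho>R$. Use them in $\bar R$ with $\alpha=\sqrt F$. By continuity, $\bar R(E,F)-F>R$ for small $F$, so (b) gives achievability.

If $E$ is slightly larger than $\bar E$, the right side of (18) is at most $R-(E-\bar E)<R$. So $(R,E,F)$ is not achievable for any $F>0$. This proves (4). Exchanging the two multipliers proves (5). ∎

### E. Proofs of Propositions 3 and 4

*Proposition 3.* The law $q^*$ is unique and hence continuous in the channel. This gives openness.

For density, first perturb the channel so that $B$ has rank $|\mathcal Z|$ and, for each $s$, the rows $W_1(s,x)$ span $\mathbb R^{\mathcal Y}$ and differ from their mean $u_s=\sum_xW_0(x|s)W_1(s,x)$. By (1), for fixed $B$, the law $q^*$ depends only on the $u_s$ and on the numbers $h_s=\sum_xW_0(x|s)\Upsilon(W_1(s,x))$.

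Suppose some set of rows violates general position. Perturb these rows so that their span misses $q_j^*$. Restore each $u_s$ by adjusting $W_0(\cdot|s)$.

The set has fewer than $|\mathcal X|$ members, so it omits some row $v$ for each $s$. Replace $v$ by $u_s+(1+t)(v-u_s)$, divide its weight by $1+t$, and renormalize. This keeps $u_s$. By strict concavity it changes $h_s$ strictly monotonically in $t$, so a small $t$ restores $h_s$. The violation is removed and $q^*$ is unchanged. Small perturbations create no new violations, so finitely many repetitions suffice. ∎

*Proposition 4.* Let $(P,\rho)$ be optimal for constant $T$. Its value is positive. By (13), $\rho\downarrow0$ and $P\to P^*$ as $R\uparrow C_{\rm SK}$. The optimal test channel $V=\hat W_1(\cdot,\zeta(P))$ satisfies
$$V(1|a)=w_a-\rho(c_a+o(1)).$$
The vectors $(1)_a$, $(w_a)_a$ and $(V(1|a))_a$ are thus linearly independent. The rows of $B$ differ, by general position. So some zero-sum vector $d$ has $dV=0$ and $dW_2\ne0$.

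Let $T$ be a fair bit with posteriors $P\pm\varepsilon d$. Both posteriors have the same fixed point $\zeta_1$ as $P$, so Bob's term in (3) is unchanged. Eve's term increases by $I(T;Z)>0$. ∎

## VII. Proof of the Tensorization Lemma

The test channels use the mean prediction $\bar\zeta^i$, whereas the single-letter bound calls for the actual prediction $\zeta_{\mathcal O}$. This mismatch costs $\theta$ times its mean square. We show that the mean square is controlled by the slack $\kappa$, which therefore pays for it.

Below, $\epsilon$ is a sufficiently large constant multiple of $\sqrt\theta$. Constants $C$ do not depend on $\eta$ or $\theta$. Constants $C_\eta$ may depend on $\eta$.

### A. Geometry of Points with Small Slack

Put $\gamma_p(a)=\ell(a)-L_1(a,\zeta(p))+L_2(a,\zeta(p))$. By (8),
$$\langle p,\gamma_p\rangle=\kappa(p),\qquad0\le\kappa(p')\le\langle p',\gamma_p\rangle+C|p-p'|^2.$$
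Suppose $\kappa(p)\le1$. Take $p'$ on the segment from $p$ to the point mass at $a$, and optimize its position. This gives $\gamma_p(a)\ge-C\sqrt{\kappa(p)}$ for every $a$. Hence also $p(a)\gamma_p(a)\le C\sqrt{\kappa(p)}$.

Write $\zeta=\zeta(p)$ and $\zeta'=\zeta(p')$. The gradient formula for $L_j$, together with (11) and (15), gives
$$\gamma_p-\gamma_{p'}=W_1[w(\zeta)-w(\zeta')]+O\big(\sqrt\theta\,|\zeta-\zeta'|+\sqrt{\kappa(p)}+\sqrt{\kappa(p')}\big).\tag{23}$$

General position provides $c_0>0$ with the following property. If $pW_1$ and $q_1$ are within $c_0$ of $q_1^*$, and $\langle q_1,f\rangle=0$, then some $a$ has $p(a)\ge c_0$ and $(W_1f)(a)\ge c_0|f|$. Otherwise, a limit would give $pW_1=q_1^*$ and a centered unit vector $f$ with $W_1f\le0$ on the support of $p$. Since $W_1f$ has mean zero, it would vanish there. The corresponding rows would then fail to span.

Evaluate (23) at such an $a$, with $f=w(\zeta)-w(\zeta')$. We obtain
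$$|w(\zeta)-w(\zeta')|\le\epsilon|\zeta-\zeta'|+C\sqrt{\kappa(p)}+C\sqrt{\kappa(p')}.\tag{24}$$
This argument applies when both slacks are below a small constant, by (11). In the other case (24) is trivial.

With the constant from (24), define coordinatewise
$$w_0(\zeta)=\inf_p\big[w(\zeta(p))+C\sqrt{\kappa(p)}+\epsilon|\zeta-\zeta(p)|\big],$$
and put
$$d(\zeta)=|w(\zeta)-w_0(\zeta)|+(|\zeta-q|-\epsilon)^+.$$
Then $w_0$ is $C\epsilon$-Lipschitz and $d$ is $C$-Lipschitz. By (11) and (24),
$$d(\zeta(p))^2\le C\kappa(p).\tag{25}$$

### B. Two Consequences

First, all $\zeta,\zeta'\in\mathcal V$ satisfy
$$D(\zeta_2'\|\zeta_2)-D(\zeta_1'\|\zeta_1)\ge c|\zeta'-\zeta|^2-Cd(\zeta)^2-Cd(\zeta')^2.\tag{26}$$
To see this, put $x=\zeta'-\zeta$ and $\|x_j\|^2=\sum x_j^2/q_j$. By (15),
$$\|x_1\|\le\varrho\|x_2\|+C|w(\zeta')-w(\zeta)|\le\varrho\|x_2\|+C\big(\epsilon|x|+d(\zeta)+d(\zeta')\big),$$
where $\varrho<1$ bounds the maximal correlation. Each divergence equals $\frac12\|x_j\|^2$ up to $O((\epsilon+d(\zeta)+d(\zeta'))|x|^2)$. Young's inequality gives (26).

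Second, let $h(\zeta)$ be $H(Y|Z)$ under $\Pi_\zeta$. There is a function $\tilde h$ with $|h-\tilde h|\le Cd^2$ such that, for random points with $\mathbb E[\zeta'|\zeta]=\zeta$,
$$|\mathbb E\tilde h(\zeta')-\mathbb E\tilde h(\zeta)|\le C\epsilon\,\mathbb E\big[|\zeta'-\zeta|^2+d(\zeta)^2\big].\tag{27}$$

Indeed, the quadratic Taylor term of $h$ at $q$ is $-\frac12\mathbb E\operatorname{Var}(f_1(Y)|Z)$. By (15), it equals $-\mathcal Q(w)$ for a quadratic form $\mathcal Q$. Write $h=h_1-\mathcal Q(w)+h_3$, with $h_1$ affine and $h_3$ vanishing to third order at $q$.

Let $\chi$ be a smooth cutoff at scale $\epsilon$, equal to one for $|\zeta-q|\le2\epsilon$ and zero for $|\zeta-q|\ge3\epsilon$. Set
$$\tilde h=h_1-\mathcal Q(w)+\mathcal Q(w-w_0)+\chi h_3.$$
Then $|h-\tilde h|\le Cd^2$, and $\chi h_3$ has Hessian $O(\epsilon)$. The increment $\Delta w$ has conditional mean zero. So the mean increment of the two quadratic terms is
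$$\mathbb E\big[\mathcal Q(\Delta w_0)-2\mathcal Q(w-w_0+\Delta w,\Delta w_0)\big],$$
where $\mathcal Q(\cdot,\cdot)$ is the associated bilinear form. Since $|\Delta w_0|\le C\epsilon|\zeta'-\zeta|$, (27) follows.

### C. Slack and Mismatch

For an observation $\mathcal O=\mathcal O_{a,b}$, let $p_{\mathcal O}$ be the posterior law of $A_i$. Put
$$S_{\mathcal O}=\mathbb E\kappa(p_{\mathcal O}),\qquad M_{\mathcal O}=\mathbb E|\bar\zeta^i-\zeta_{\mathcal O}|^2,\qquad\Sigma_{\mathcal O}=S_{\mathcal O}+\theta M_{\mathcal O}+r.$$
The Lipschitz bound on $\hat W_j$ gives
$$\mathbb E|V^i_j-\hat W_j(A_i,\zeta_{\mathcal O})|^2\le C|\theta_j|(\theta M_{\mathcal O}+r).\tag{28}$$
Thus $\zeta_{\mathcal O}$ is an approximate fixed point of the contraction that defines $\zeta(p_{\mathcal O})$. With (25), this yields
$$\mathbb E|\zeta_{\mathcal O}-\zeta(p_{\mathcal O})|^2\le C(\theta M_{\mathcal O}+r),\qquad\mathbb E\,d(\zeta_{\mathcal O})^2\le C\Sigma_{\mathcal O}.\tag{29}$$

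Let $\mathcal P$ denote the expectation on the left of (17). Apply (7) at $\zeta_{\mathcal O}$, and then use (8), (28) and (29). This gives the two-sided estimate
$$I(\omega;Y_i|\mathcal O)-I(\omega;Z_i|\mathcal O)+\mathcal P=\mathbb E\ell(A_i)-S_{\mathcal O}+O(\theta M_{\mathcal O}+r).\tag{30}$$
The left side differs from $H(Y_i|\mathcal O)-H(Z_i|\mathcal O)$ by an amount that does not depend on $\mathcal O$.

Suppose $\mathcal O'$ refines $\mathcal O$. The change in this entropy difference is the mean of the left side of (26) at $(\zeta_{\mathcal O},\zeta_{\mathcal O'})$. Hence (26), (29) and (30), followed by (27), give
$$\mathbb E|\zeta_{\mathcal O'}-\zeta_{\mathcal O}|^2\le C(\Sigma_{\mathcal O}+\Sigma_{\mathcal O'}),\qquad|\mathbb E\tilde h(\zeta_{\mathcal O'})-\mathbb E\tilde h(\zeta_{\mathcal O})|\le C\epsilon(\Sigma_{\mathcal O}+\Sigma_{\mathcal O'}).\tag{31}$$

Use the subscript $t$ for $\mathcal O_{t,t}$, and the subscript $t+$ for $\mathcal O_{t,b(t)}$. Put
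$$S=\int_0^1S_t\,dt,\qquad M=\int_0^1(M_t+M_{t+})\,dt,\qquad\Sigma=\int_0^1(\Sigma_t+\Sigma_{t+})\,dt.$$

### D. Concentration of the Predictions

We need a chaining fact. Let $k\in\{1,2\}$, and let $x(t)$ be a bounded function with values in a normed space. Suppose that $\|x(t)-x(t')\|^k\le y(t)+y(t')$ whenever $t\le t'\le b(t)$. Then some $x_0$ satisfies
$$\int_0^1\|x(t)-x_0\|^k\,dt\le C_\eta\int_0^1y(t)\,dt.\tag{32}$$

On $[\frac14,\frac34]$, use equal intervals of length at most $\eta/16$. In each, choose a point where $y$ is at most its average. Points in the same or adjacent intervals can be compared. The triangle inequality gives the bound on this range, with $x_0$ the value at one chosen point.

On $(0,\frac14)$ we have $b'\ge1+\eta/4$. With norms in $L^k$, it follows that
$$\|x-x_0\|_{(0,1/4)}\le\Big(C\int y\Big)^{1/k}+(1+\eta/4)^{-1/k}\big(\|x-x_0\|_{(0,1/4)}+\|x-x_0\|_{[1/4,3/4]}\big).$$
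Rearranging bounds the left side. The same argument with $b^{-1}$ handles $(\frac34,1)$ and proves (32).

The observation $\mathcal O_{t,b(t)}$ refines $\mathcal O_{t',t'}$ for $t\le t'\le b(t)$. So (31) lets us apply (32) to $\zeta_t\in L^2$ and to $\mathbb E\tilde h(\zeta_t)$. For some constant $h_0$, we obtain
$$\iint\mathbb E|\zeta_t-\zeta_{t'}|^2\,dt\,dt'\le C_\eta\Sigma,\qquad\int|\mathbb E\tilde h(\zeta_{t+})-h_0|\,dt\le C_\eta\epsilon\Sigma.\tag{33}$$

Next fix $(\omega,i)$ and $t\in[\frac14,\frac34]$. The prediction $\zeta_t$ depends on coordinate $k\ne i$ only through which output is shown and its value. Pair this datum with the corresponding datum at $b(t)$. These pairs are independent over $k$.

On $\{t<U_k<b(t)\}$, a pair takes every value $(z,y)$ with probability at least $c\eta$. Its support graph is therefore connected, with all edge probabilities bounded below. By compactness, its maximal correlation is at most $1-1/C_\eta$.

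Witsenhausen's theorem [20] states that the maximal correlation of a sequence of independent pairs is the largest individual one. Therefore
$$\mathbb E\big|\zeta_t-\mathbb E[\zeta_t|\omega,i]\big|^2\le C_\eta\mathbb E|\zeta_t-\zeta_{b(t)}|^2\le C_\eta(\Sigma_t+\Sigma_{t+}+\Sigma_{b(t)}).$$

For $t\le b\le b(t)$, the martingale property gives $\mathbb E|\zeta_{\mathcal O_{t,b}}-\zeta_t|^2\le\mathbb E|\zeta_{t+}-\zeta_t|^2$. Combining these two bounds with (31), (33) and the definition of $\bar\zeta^i$ yields
$$M\le C_\eta\Sigma.\tag{34}$$

### E. Comparing Two Paths

It remains to control the slack off the diagonal. Integrate (16) from $(0,0)$ to $(1,1)$, once along the diagonal and once along $(t,b(t))$. Both integrals equal $[H(Y^n|\Phi)-H(Z^n|\Phi)]/n$. Their integrands are
$$H(Y_i|\mathcal O_t)-H(Z_i|\mathcal O_t)$$
and
$$H(Y_i|\mathcal O_{t+})-H(Z_i|\mathcal O_{t+})+\eta(1-2t)\,\mathbb Eh(\zeta_{t+}).$$
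By (30),
$$\int S_{t+}\,dt\le S+C(\theta M+r)+\eta\Big|\int(1-2t)\,\mathbb Eh(\zeta_{t+})\,dt\Big|.$$

Replacing $h$ by $\tilde h$ costs at most $C\eta\Sigma$, by (29). Since $\int(1-2t)\,dt=0$, (33) bounds what remains by $C_\eta\epsilon\Sigma$. With (34), we get
$$\Sigma\le2S+Cr+(C\eta+C_\eta\epsilon+C_\eta\theta)\Sigma.$$
Choose $\eta$, and then $\theta$, so that the last coefficient is at most $\frac12$. Then
$$M\le C_\eta(S+r).\tag{35}$$

### F. From $\omega$ to the Key

Write a point of $\mathcal V$ as $(u,uB+v)$. For small $\varepsilon_0$, the Hessian of $H(u)-H(uB+v)$ in a direction $(x,y)$ is at most $-c|x|^2+C|y|^2$. For each value of $(K,\mathcal O_t)$, Jensen's inequality therefore gives
$$I(\omega;Y_i)-I(\omega;Z_i)\ge c\operatorname{Var}(V_1^i)-C\operatorname{Var}(V_2^i-V_1^iB).$$

Write $V^i=\hat W(A_i,\zeta_t)+\mathsf e$. The difference $\hat W_j(a,\zeta_t)-W_j(a)$ is $O(\theta)$ and depends on $a$ only through the row $W_1(a)$. There are finitely many rows, so it is a $C\theta$-Lipschitz function of that row. The last display is thus at least
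$$(c-C\theta^2)\operatorname{Var}(W_1(A_i))-C\,\mathbb E|\mathsf e|^2\ge-C\,\mathbb E|\mathsf e|^2.$$
Average this bound, use (28), and integrate along the diagonal with $(K,\Phi)$ in place of $\Phi$. We obtain
$$\tfrac1n\big[I(\omega;Y^n|K,\Phi)-I(\omega;Z^n|K,\Phi)\big]\ge-C(\theta M+r).$$

Integrating (30) along the diagonal gives
$$\tfrac1n\big[I(\omega;Y^n|\Phi)-I(\omega;Z^n|\Phi)\big]+\mathcal P\le\mathbb E\ell(A_i)-S+C(\theta M+r).$$
Subtract the first inequality from the second and apply (35). The left side of (17) is at most
$$\mathbb E\ell(A_i)-(1-C_\eta\theta)S+(C+C_\eta\theta)r.$$
Since $S\ge0$, this proves (17) for small $\theta$. ∎
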